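# The Price of Replication in Stochastic Kriging: A Sharp Trade-off Between Design Points and Simulation Budget

Claude

*Autonomous unpublished manuscript*

This work determines how much uniform accuracy stochastic kriging can lose when the simulation budget is concentrated on few design points. The response is a continuous Gaussian process with known covariance. The noise is independent and Gaussian, with known variances that differ by a factor of at most $\rho$. Suppose that an expected maximum error $\varepsilon$ can be reached with $m$ design points and an unrestricted budget, and also with budget $B$ and unrestricted design points. We prove that $k\ge64m$ points and budget $B$ reach the error
$$C\Big[1+\Big(\frac{\rho m^2}{k\log k}\Big)^{1/4}\Big]\varepsilon ,$$
where $C$ is absolute. In the worst case over kernels and noise variance functions, this order is sharp for all such $m$, $k$ and $\rho$. Thus order $\rho m^2/\log(2\rho m)$ points always suffice, and are sometimes necessary, to lose only a constant factor. For the maximum predictive variance the corresponding number is $\rho m$. Stationarity removes the nearly quadratic growth. For every stationary kernel on a torus, $O(m)$ points and budget $B$ give error $O(\sqrt\rho\,\varepsilon)$, with absolute constants. The same holds on a cube if the simulation can be run in a thin margin around it, with constants depending on the dimension and the margin.

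CCS Concepts: • **Computing methodologies** → **Uncertainty quantification**.

Additional Key Words and Phrases: Metamodeling, Design of Experiments, Replication, Heteroscedasticity, Uniform Error Bounds

## 1 Introduction

Stochastic kriging (SK) [1] predicts the mean response of a simulation from $B$ runs spread over $k$ distinct design points. The two numbers govern different costs. Simulation time grows with $B$, whereas fitting the metamodel requires factorizing a $k\times k$ matrix. There is therefore a strong incentive to replicate [5]. The choice between replicating and exploring has been studied mainly through the mean squared prediction error [1, 6, 17].

Many applications need a guarantee over the whole input space. Uniform error bounds are available for noiseless kriging [18] and for homoscedastic Gaussian process (GP) regression [12]. Chen, Zhang, Xie and Zhang [7] obtained such a bound for SK and examined its consequences for design. For quasi-uniform designs in dimension $d$, their estimates of the predictive variance lead to $k\lesssim B^{d/(2\nu)}$ for kernels of smoothness $\nu$, and to roughly $k\lesssim(\log B)^d$ for the Gaussian kernel. This suggests a general principle: use about as many points as noiseless interpolation would need, and spend the rest of the budget on replication. Their analysis concerns particular kernel families. It does not compare the resulting design with the best one that the same budget could buy.

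Two lines of work in approximation theory apply to arbitrary kernels. Points that maximize a determinant control the noiseless predictive variance in terms of Kolmogorov widths; see Binev et al. [4] and the recent sharp result of Neumayer and Ullrich [14]. These results involve no budget. Spectral sparsification [3] and its extensions [2, 8, 9] reduce a design to a number of points proportional to its effective dimension. That dimension depends on the budget and can far exceed the number of points needed without noise.

In this work we test the principle itself. Suppose that an expected maximum error $\varepsilon$ is attainable with $m$ points, and is separately attainable with budget $B$. What error is attainable with $k$ points and budget $B$ together? We call its worst-case ratio to $\varepsilon$ the *price of replication*. Let $\rho$ bound the ratio of the largest to the smallest noise variance. Under the standard SK model with known parameters, and for $k$ at least a constant multiple of $m$, we obtain the following.

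| Criterion and model | Price of replication | Result |
|---|---|---|
| Maximum error, arbitrary kernel | $\asymp 1+(\rho m^2/(k\log k))^{1/4}$ | Theorems 1, 2 |
| Maximum error, stationary kernel on a compact abelian group | $\lesssim\sqrt\rho$ | Theorem 3(a) |
| Maximum error, stationary kernel on $[0,1]^d$, design margin $\eta$ | $\lesssim_d\sqrt{\rho\log(1/\eta)}$ for $k\ge C_dm$ | Theorem 3(b) |
| Maximum predictive standard deviation, arbitrary kernel | $\asymp1+(\rho m/k)^{1/4}$ | Proposition 2 |

For bounded $\rho$, the principle therefore holds for all stationary kernels in these two settings, with no smoothness assumption beyond continuous paths. Without stationarity it can fail by a polynomial factor, even for constant noise variance and an infinitely differentiable kernel on an interval. The last row shows that the predictive variance does not detect this failure. To our knowledge, these are the first matching bounds on this trade-off for general kernels.

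Section 2 sets up the model. Section 3 treats arbitrary kernels and Section 4 stationary ones. Section 5 gives implications and two complements, and Section 6 concludes. Two selection lemmas are proved in Appendix A.

## 2 Background

### 2.1 Review of Stochastic Kriging

Let $\mathcal X$ be a compact metric space and $f$ a centered GP on $\mathcal X$ with continuous paths. A run at $x$ returns $f(x)$ plus normal noise with mean zero and variance $\mathsf V(x)$. The noise terms are independent of each other and of $f$. The covariance of $f$ and the function $\mathsf V$ are known, and
$$0<\mathsf V_{\min}\le\mathsf V(x)\le\mathsf V_{\max}\le\rho\,\mathsf V_{\min}.$$

A design $\mathcal D=\{(x_i,n_i)\}$ makes $n_i\in\mathbb N$ runs at $x_i$. Its budget is $\sum_in_i$. The SK predictor $\mu_{\mathcal D}$ is the conditional mean of $f$ given the outputs, and the *error* of the design is
$$e(\mathcal D)=\mathrm E\|f-\mu_{\mathcal D}\|_\infty .$$
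Let $e(k,B)$ be the infimum of $e(\mathcal D)$ over designs with at most $k$ points and budget at most $B$. An argument $\infty$ means that the corresponding constraint is dropped.

This criterion governs uniform error bounds. For fixed $\alpha\in(0,1/2]$, the smallest $h$ with $\mathrm P(\|f-\mu_{\mathcal D}\|_\infty\le h)\ge1-\alpha$ lies between $c\,e(\mathcal D)$ and $C_\alpha e(\mathcal D)$, by Gaussian concentration [13, Chapter 3].

Given the data, $f-\mu_{\mathcal D}$ is a centered GP whose law depends only on $\mathcal D$. By symmetry and convexity of the norm, no other predictor has smaller expected error. The same holds conditionally when runs are chosen sequentially. Hence $e(k,B)$ also bounds from below the error of every sequential procedure that obeys the two constraints.

The price of replication is
$$\Gamma(m,k,\rho)=\sup\frac{e(k,B)}{\max\{e(m,\infty),\,e(\infty,B)\}},$$
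where the supremum is over all budgets $B$ and all models above with $f\not\equiv0$. Our upper bounds are stated under the following assumption.

**Assumption 1.** *A design $\mathcal D_1$ with at most $m$ points has error at most $\varepsilon$. A design $\mathcal D_0$ with budget at most $B$ also has error at most $\varepsilon$. Here $m,B\ge1$ are integers and $\varepsilon>0$.*

### 2.2 Notation

The symbols $\lesssim$ and $\asymp$ hide absolute constants unless stated otherwise. Let $H$ be the closed linear span in $L^2$ of the variables $\phi_x:=f(x)$. The map $x\mapsto\phi_x$ is continuous. Write $\Phi_Y=\{\phi_x:x\in Y\}$ and $\Phi=\Phi_{\mathcal X}$. For $T\subset H$, put
$$w(T)=\sup_{T_0\subset T\text{ finite}}\mathrm E\max_{t\in T_0}|t| .$$
We use the following standard facts [16, Chapter 7].

* **(G1)** *Sudakov–Fernique.* If two finite centered Gaussian families satisfy $\mathrm E(Y_s-Y_t)^2\le\mathrm E(Y'_s-Y'_t)^2$ for all $s,t$, then $\mathrm E\max Y_t\le\mathrm E\max Y_t'$. Consequently $w(WT)\le\|W\|\,w(T)$ for every bounded operator $W$.
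* **(G2)** *Sudakov minoration.* A $\delta$-separated subset of $T$ has at most $\exp(Cw(T)^2/\delta^2)$ elements.
* **(G3)** The functional $w$ is subadditive under sums and unions, and is unchanged by taking closed absolutely convex hulls. Also $\|t\|\le\sqrt{\pi/2}\,w(T)$ for $t\in T$. For finite $T$, $w(T)\le\max_T\|t\|\sqrt{2\log(2\,\#T)}$.

The *information operator* of a design is $M=\sum_ip_i\,\phi_{x_i}\otimes\phi_{x_i}$, where $p_i=n_i/\mathsf V(x_i)$. We call $\sum_ip_i$ its *total precision*. By the Woodbury identity, the SK error has covariance $\langle\phi_x,(I+M)^{-1}\phi_y\rangle$. Thus
$$e(\mathcal D)=\mathcal E(M;\Phi),\qquad\text{where }\ \mathcal E(M;T):=w\big((I+M)^{-1/2}T\big).$$
By (G1),
$$I+M\preceq\theta(I+M')\quad\Longrightarrow\quad\mathcal E(M';T)\le\sqrt\theta\,\mathcal E(M;T).\tag{1}$$

A *fractional* design allows real $n_i>0$. Suppose that it has at most $B/2$ points and budget at most $\theta B$, with $\theta\ge1$. Replacing $n_i$ by $\lceil n_i/(2\theta)\rceil$ gives a design with budget at most $B$. By (1), the error grows by a factor of at most $\sqrt{2\theta}$. We call this step *rounding*.

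The *effective dimension* of $M$ is $\operatorname{edim}M=\operatorname{tr}M(I+M)^{-1}$. If $M=\int t\otimes t\,d\kappa(t)$ and $F\subset H$ is a finite-dimensional subspace, then
$$\operatorname{edim}M\le\dim F+\int\operatorname{dist}(t,F)^2\,d\kappa(t).\tag{2}$$
To see this, split the trace over $F$ and $F^\perp$. Bound $M(I+M)^{-1}$ by $I$ in the first part and by $M$ in the second. Related estimates appear in [11].

## 3 The Price of Replication for Arbitrary Kernels

The idea is to build two designs. The first stabilizes $\mathcal D_1$, which may rely on enormous numbers of replications, and it works well when $B$ is large. The second thins and sparsifies $\mathcal D_0$, and it works well when $B$ is small. The product of the two excess losses does not depend on $B$, which produces the fourth root.

### 3.1 Upper Bound

We need two selection lemmas. The first is a weighted and regularized form of the maximum-determinant argument [4, 14]. The second is a one-sided form of the barrier method of [3]; see [2, 8, 9] for related dimension-free versions. Repetitions are allowed in both.

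**Lemma 1.** *Let $T\subset H$ be compact and $\lambda>0$. Let $R$ be the orthogonal projection onto the complement of a subspace of dimension at most $m$. There are $t_1,\dots,t_{2m}\in T$ such that $M=\lambda^{-1}\sum_it_i\otimes t_i$ satisfies*
$$\langle t,(I+M)^{-1}t\rangle\le4\big(\|Rt\|^2+\lambda\big)\qquad\text{for all }t\in T .$$

**Lemma 2.** *Let $\kappa$ be a measure of mass $N\in(0,\infty)$ on a bounded set $T\subset H$, and let $M=\int t\otimes t\,d\kappa$. For every positive integer $D\ge\operatorname{edim}M$ there are $t_1,\dots,t_{8D}\in T$ such that $M'=\frac N{8D}\sum_it_i\otimes t_i$ satisfies $I+M\preceq4(I+M')$.*

Applying Lemma 1 to pairs of points controls the increments of the SK error, and hence its maximum.

**Proposition 1.** *Let $Y$ be a compact set of inputs, and let $R,m,\lambda$ be as in Lemma 1. There is a fractional design in $Y$, with at most $4m$ points and total precision $8m/\lambda$, for which $S=(I+M)^{-1/2}$ satisfies*
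$$\|S(\phi_x\pm\phi_y)\|^2\le4\big(\|R(\phi_x\pm\phi_y)\|^2+\lambda\big)\quad\text{for all }x,y\in Y,\tag{3}$$
$$w(S\Phi_{Y_0})\le2w(R\Phi_Y)+2\sqrt{\lambda\log(2\,\#Y_0)}\quad\text{for all finite nonempty }Y_0\subset Y,\tag{4}$$
$$w(S\Phi_Y)\le7w(R\Phi_Y)+7\sqrt{\lambda m}.\tag{5}$$

*Proof.* Apply Lemma 1 to $T=\{\phi_x\pm\phi_y:x,y\in Y\}$. Give precision $2/\lambda$ to both points of each selected pair. Then (3) follows from
$$(\phi_x\pm\phi_y)\otimes(\phi_x\pm\phi_y)\preceq2\,\phi_x\otimes\phi_x+2\,\phi_y\otimes\phi_y.\tag{6}$$

Let $g_x$, $x\in Y_0$, be standard normal variables, independent of each other and of $f$. By (3), the increments of the family $\{\pm S\phi_x\}$ are dominated by those of $\{\pm2(R\phi_x+\sqrt{\lambda/2}\,g_x)\}$. Now (G1) and (G3) give (4).

For (5), put $P=I-R$ and let $K$ be the closed absolutely convex hull of $P\Phi_Y$. It has dimension at most $m$. Choose a maximal $\frac12$-separated subset of $P\Phi_Y$ in the norm with unit ball $K$. Comparing volumes, we obtain $Y_0\subset Y$ with
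$$\#Y_0\le5^m,\qquad P\Phi_Y\subset P\Phi_{Y_0}+\tfrac12K .$$
Since $w(SK)=w(SP\Phi_Y)<\infty$, this gives $w(SP\Phi_Y)\le2w(SP\Phi_{Y_0})$. Using $\|S\|\le1$, we conclude that
$$w(S\Phi_Y)\le w(R\Phi_Y)+2w(SP\Phi_{Y_0})\le3w(R\Phi_Y)+2w(S\Phi_{Y_0}).$$
Insert (4) and use $\log(2\cdot5^m)\le3m$. □

Under Assumption 1, let $E$ be the span of the $\phi_x$ at the points of $\mathcal D_1$, and let $R$ be the projection onto $E^\perp$. The information operator $M$ of $\mathcal D_1$ vanishes on $E^\perp$, so $R=R(I+M)^{-1/2}$. Therefore
$$\dim E\le m,\qquad w(R\Phi)\le\varepsilon.\tag{7}$$
We write $M_0$ for the information operator of $\mathcal D_0$.

**Theorem 1.** *Under Assumption 1, for every $k\ge64m$,*
$$e(k,B)\lesssim\Big[1+\Big(\frac{\rho\,m\,\beta}{k\log k}\Big)^{1/4}\Big]\varepsilon\qquad\text{with }\beta=m.\tag{8}$$
*If $\mathcal X$ is covered by $\mathcal N$ balls of radius $\tau$ and $\mathrm E\sup_{\operatorname{dist}(x,y)\le\tau}|f(x)-f(y)|\le\varepsilon$, then (8) also holds with $\beta=\log(2\mathcal N)$.*

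*Proof.* If $k\ge B$, use $\mathcal D_0$. Otherwise, by rounding, it suffices to find a suitable fractional design with at most $k/2$ points and budget at most $B$.

*First design.* Apply Proposition 1 with $Y=\mathcal X$ and $\lambda=8m\mathsf V_{\max}/B$. This uses at most $4m$ points and budget at most $B$. By (5) and (7), the error is $\lesssim\varepsilon+\sqrt{\lambda\beta}$ with $\beta=m$. For $\beta=\log(2\mathcal N)$, apply (4) to the centers of the balls. By (G1), passing from the centers to all of $\mathcal X$ adds at most $\varepsilon$. In either case the error is
$$\lesssim(1+s_1)\varepsilon,\qquad s_1^2=\frac{m\beta\,\mathsf V_{\max}}{B\varepsilon^2}.$$

*Second design.* Let $\ell=\lfloor k/64\rfloor\ge m$. By (G2) and (7), $R\Phi$ is covered by $\ell$ balls of some radius $\delta$ with
$$\delta^2\lesssim\frac{\varepsilon^2}{\log(\ell+1)}\lesssim\frac{\varepsilon^2}{\log k}.$$
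Let $F$ be spanned by $E$ and the centers of these balls. Then $\dim F\le2\ell$ and $\operatorname{dist}(\phi_x,F)\le\delta$ for all $x$. Set
$$\theta=\max\Big\{1,\frac{B\delta^2}{\ell\,\mathsf V_{\min}}\Big\}.$$
By (2), $\operatorname{edim}(M_0/\theta)\le3\ell$. Apply Lemma 2 to the vectors $\phi_{x_i}/\sqrt{\mathsf V(x_i)}$ of $\mathcal D_0$, with masses $n_i/\theta$. The result is a fractional design with at most $24\ell\le k/2$ points and budget at most $B$. Its operator $M'$ satisfies $I+M_0\preceq4\theta(I+M')$. By (1), its error is at most
$$2\sqrt\theta\,\varepsilon\lesssim(1+s_2)\varepsilon,\qquad s_2^2=\frac{B\varepsilon^2}{\mathsf V_{\min}\,k\log k}.$$

Take the better design, and note that $\min\{s_1,s_2\}^4\le s_1^2s_2^2\le\rho m\beta/(k\log k)$. □

### 3.2 Matching Lower Bound

The next result shows that every factor in (8) is needed, including the logarithm.

**Theorem 2.** *For all $m\ge1$, $k\ge64m$ and $\rho\ge1$,*
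$$\Gamma(m,k,\rho)\asymp1+\Big(\frac{\rho m^2}{k\log k}\Big)^{1/4}.$$
*The lower bound is attained, up to a constant, on $\mathcal X=[0,1]$ with infinitely differentiable covariance and noise variance functions.*

*Proof.* Theorem 1 gives the upper bound. A random constant $f$ with constant $\mathsf V$ gives $\Gamma\ge1$. For the other term we first construct a model on a finite set.

*The model.* Put
$$L=\log k,\quad q=2k,\quad B=mq,\quad a^2=\frac m{\sqrt{\rho kL}},\quad v=\frac{qa^2L}m,\quad\xi^{-2}=\sqrt{\frac k{\rho L}}.$$
Let $u\sim N(0,\xi^2I_m)$. Let $g_{ij}$, for $i\le m$ and $j\le q$, be standard normal variables, independent of each other and of $u$. Put $r_{ij}=g_{ij}-q^{-1}\sum_{j'}g_{ij'}$. Let $\Theta$ be a finite $\frac12$-net of the unit sphere of $\mathbb R^m$ that contains the coordinate vectors. The inputs are the elements of $\Theta$ and the pairs $(i,j)$, with
$$f(\vartheta)=\langle\vartheta,u\rangle,\quad\mathsf V(\vartheta)=\rho v;\qquad f(i,j)=au_i+r_{ij},\quad\mathsf V(i,j)=v .$$

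*Few points.* Unlimited replication at the $m$ coordinate vectors determines $u$ in the limit. Hence
$$e(m,\infty)\le\mathrm E\max_{i,j}|r_{ij}|\le\sqrt{2\log(4mk)}\le2\sqrt L .$$

*Budget $B$.* Make one run at every pair $(i,j)$. Since $\sum_jr_{ij}=0$, averaging over $j$ and dividing by $a$ gives an estimate $\hat u_i$ with error variance $v/(qa^2)=L/m$. Predict $f(\vartheta)$ by $\langle\vartheta,\hat u\rangle$ and $f(i,j)$ by $a\hat u_i$. Since $a^2\le\sqrt m$,
$$e(\infty,B)\le\sqrt L+a\sqrt{\frac{2L\log(2m)}m}+2\sqrt L\le5\sqrt L .$$

*Both constraints.* Consider any design with at most $k$ points and budget at most $B$. Let $J$ be the posterior precision matrix of $u$. Given $u$, the outputs from $\Theta$ and from the different rows $i$ are independent, so their contributions to $J$ add.

The prior contributes trace $m\xi^{-2}$. The runs in $\Theta$ contribute trace at most $B/(\rho v)$. Suppose that $k_i$ points lie in row $i$. Given $u$, their sample means have mean $au_i\mathbf 1$ and covariance at least $I-\mathbf 1\mathbf 1^\top/q\succeq I/2$. They therefore contribute trace at most $2a^2k_i$, however often they are replicated. Altogether,
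$$\operatorname{tr}J\le m\xi^{-2}+\frac B{\rho v}+2a^2k=4m\sqrt{\frac k{\rho L}}.\tag{9}$$

Let $Z\sim N(0,J^{-1})$ be the posterior error of $u$. The net satisfies $\max_{\Theta}|\langle\vartheta,Z\rangle|\ge\|Z\|/2$. Jensen's inequality in an eigenbasis of $J$ gives $\mathrm E\|Z\|\ge(2\operatorname{tr}J^{-1}/\pi)^{1/2}$. Finally, $\operatorname{tr}J^{-1}\ge m^2/\operatorname{tr}J$. Thus
$$e(k,B)\ge\frac16\Big(\frac{\rho m^2}{kL}\Big)^{1/4}\sqrt L ,$$
which is the required bound.

*Transfer to $[0,1]$.* Assign disjoint closed subintervals to the inputs $z$ above. Choose smooth functions $0\le\chi_z\le1$, supported in these intervals and with maximum $1$, and use the process $\sum_z\chi_z(\cdot)f(z)$. Choose a smooth variance function with values in $[v,\rho v]$ that equals $\mathsf V(z)$ on the interval of $z$. A run in that interval is at most as informative as a run at $z$, with equality where $\chi_z=1$. Runs outside the intervals carry no information. The three optimal errors are therefore unchanged. □

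In this example the term $r_{ij}$ is small enough that it need not be predicted. It nevertheless contaminates the measurements of $u$, and replication cannot average it out. Only additional design points can.

## 4 Analysis in the Stationary Setting

We now consider stationary kernels, as in [7]. The input space is either a compact abelian group, such as a torus of any dimension, or a cube.

**Theorem 3.** *Let Assumption 1 hold.*

*(a) Suppose that $\mathcal X$ is a compact metrizable abelian group and $f$ is stationary. Then some design with at most $Cm$ points and budget at most $B$ has error at most $C\sqrt\rho\,\varepsilon$, where $C$ is absolute.*

*(b) Suppose that $\mathcal X=[0,1]^d$ and $f$ is a stationary process on $\mathbb R^d$ with continuous paths. Let $0<\eta\le1/2$. Suppose that runs can also be made in $\mathcal X^+=[-\eta,1+\eta]^d$, with the same bounds on $\mathsf V$. Then some design in $\mathcal X^+$ with at most $C_dm$ points and budget at most $B$ has error on $\mathcal X$ at most $C_d\sqrt{\rho\log(1/\eta)}\,\varepsilon$. The constant $C_d$ depends only on $d$.*

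The proof splits $f$ into its average over a set $A$ of shifts and a remainder. By stationarity, the remainder can be recovered by running $\mathcal D_0$ on differences $f(x)-f(x+h)$ with $h\in A$. We choose $A$ so that these differences lie close to a space of dimension $O(m)$, which allows sparsification. We also make $A$ large, so that Proposition 1 controls the average.

Three familiar devices enter. These are averaging a projection over translations [15], smoothing over a large set of almost-periods [10], and the exponential Jensen bound from the theory of majorizing measures [13, Chapter 11].

In case (b), implied constants may depend on $d$, the space $H$ is spanned by all $\phi_x$ with $x\in\mathbb R^d$, $|\cdot|$ is Lebesgue measure, and $L_\eta=\log(1/\eta)$. In case (a), $|\cdot|$ is Haar probability measure, $\mathcal X^+=\mathcal X$ and $L_\eta=1$. Stationarity provides unitary operators $U_h$ with $U_h\phi_x=\phi_{x+h}$.

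In case (b), the cube $\Omega=[-2,2]^d$ is a union of $4^d$ translates of $\mathcal X$. Replace $E$ by the sum of its corresponding translates, and let $R$ again project onto $E^\perp$. In case (a), put $\Omega=\mathcal X$ and keep $E$. In both cases (7), (G1) and (G3) give
$$\dim E\le m',\qquad w(R\Phi_\Omega)\lesssim\varepsilon,\tag{10}$$
where $m'=m$ in case (a) and $m'=4^dm$ in case (b).

### 4.1 A Large Set of Good Shifts

**Lemma 3.** *For every $\lambda>0$ there are a subspace $F$ with $\dim F\le2m'$ and a compact set $A$ with $\mathcal X+A\subset\mathcal X^+$ such that*
$$\log\frac1{|A|}\lesssim\frac{\varepsilon^2}\lambda+L_\eta,\qquad\operatorname{dist}(\phi_{x+h}-\phi_x,F)\le\sqrt\lambda\quad\text{for all }x\in\mathcal X,\ h\in A .$$

*Proof.* In case (a) let $\psi=1$. In case (b) fix a smooth probability density $\psi$ supported in $(0,1)^d$. Put
$$R_y=U_yRU_y^*,\qquad\bar R=\int\psi(y)R_y\,dy .$$
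Then $0\preceq\bar R\preceq I$ and $\operatorname{tr}(I-\bar R)\le m'$. Let $F$ be spanned by the eigenvectors of $I-\bar R$ with eigenvalue above $1/2$. Then $\dim F\le2m'$ and
$$\operatorname{dist}(t,F)\le2\|\bar Rt\|\qquad\text{for all }t\in H.\tag{11}$$

*Case (a).* Here $\bar R$ commutes with all shifts, and $w(\bar R\Phi)\le\int w(R_y\Phi)\,dy\le\varepsilon$. By (G2), $\mathcal X$ is covered by at most $\exp(C\varepsilon^2/\lambda)$ closed balls of radius $\sqrt\lambda/2$ in the pseudometric $\|\bar R(\phi_a-\phi_b)\|$. Let $A_0$ be a ball of largest measure, with center $b$, and put $A=A_0-b$. The claim follows from (11) and the identity
$$\phi_{x+h}-\phi_x=U_{x-b}(\phi_{b+h}-\phi_b).\tag{12}$$

*Case (b).* Now $\bar R$ need not commute with shifts, but all the shifted versions we need are dominated by one seminorm. For $x\in[-1,1]^d$,
$$U_x^*\bar RU_x=\int_{[-1,2]^d}\psi(x+z)R_z\,dz .$$
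Expand $\psi$ in its real Fourier series on $[-2,3]^d$ and use the addition formulas. For $x\in[-1,1]^d$ and $z\in[-1,2]^d$ this gives
$$\psi(x+z)=\sum_jc_j\alpha_j(x)\gamma_j(z),\qquad|\alpha_j|,|\gamma_j|\le1,\quad c_j\ge0,\quad\sum_j\sqrt{c_j}\lesssim1 .$$
The last bound holds because $\psi$ is smooth. Put $Q_j=\int_{[-1,2]^d}\gamma_j(z)R_z\,dz$. By the Cauchy–Schwarz inequality,
$$\sup_{x\in[-1,1]^d}\|\bar RU_xt\|\le\sum_jc_j\|Q_jt\|\lesssim\|t\|_*:=\Big(\sum_jc_j\|Q_jt\|^2\Big)^{1/2}.\tag{13}$$

For $z\in[-1,2]^d$ we have $R_z\Phi=U_zR\Phi_{\mathcal X-z}$ and $\mathcal X-z\subset\Omega$. Hence $w(Q_j\Phi)\lesssim\varepsilon$, uniformly in $j$, by (10). Let $Y_j$ be independent processes, with $Y_j$ distributed as $(Q_j\phi_a)_{a\in\mathcal X}$. The process $\sum_j\sqrt{c_j}\,Y_j$ has expected supremum norm $\lesssim\varepsilon$, and its increments have standard deviation $\|\phi_a-\phi_b\|_*$.

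Fix a small $c>0$ depending on $d$. By (G2), $[0,\eta]^d$ is covered by at most $\exp(C_d\varepsilon^2/\lambda)$ closed balls of radius $c\sqrt\lambda$ in this continuous pseudometric, taken within $[0,\eta]^d$. Let $A_0$ be a ball of largest measure, with center $b$. Then $A=A_0-b$ lies in $[-\eta,\eta]^d$ and has measure at least $\eta^d\exp(-C_d\varepsilon^2/\lambda)$. For $x\in\mathcal X$ we have $x-b\in[-1,1]^d$, so (11)–(13) give the distance bound. □

### 4.2 Construction of the Design

*Proof of Theorem 3.* Put $\Lambda=B/\mathsf V_{\min}$ and $\lambda=m/\Lambda$. Write $M_0=\sum_ip_i\,\phi_{x_i}\otimes\phi_{x_i}$, so that $\sum_ip_i\le\Lambda$.

It suffices to find a fractional design in $\mathcal X^+$ with $k'\lesssim m$ points, total precision $\lesssim\Lambda$ and error $\lesssim\sqrt{L_\eta}\,\varepsilon$. Its budget is then $\lesssim\rho B$. If $k'\le B/2$, rounding costs a factor $\lesssim\sqrt\rho$. If $k'>B/2$, then $\mathcal D_0$ itself has fewer than $2k'$ points.

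Suppose first that $\lambda\ge\varepsilon^2$. By (G3),
$$\operatorname{edim}M_0=\sum_ip_i\langle\phi_{x_i},(I+M_0)^{-1}\phi_{x_i}\rangle\le\tfrac\pi2\Lambda\varepsilon^2\le2m .$$
Lemma 2 and (1) then give the required design. From now on assume $\lambda<\varepsilon^2$. Take $F$ and $A$ from Lemma 3, and put
$$P=\frac1{|A|}\int_AU_h\,dh,\qquad\Delta=I-P .$$

*Step 1: the remainder $\Delta\Phi$.* Define
$$M_1=\frac1{|A|}\int_A(I-U_h)M_0(I-U_h)^*\,dh .$$
This operator has the form $\int t\otimes t\,d\kappa$, where $\kappa$ has mass at most $\Lambda$ and is carried by the differences $\phi_{x_i}-\phi_{x_i+h}$ with $h\in A$.

Jensen's inequality gives $\Delta M_0\Delta^*\preceq M_1$. Also $\Delta\Delta^*\preceq4I$. Hence $\Delta(I+M_0)\Delta^*\preceq4(I+M_1)$, which means that
$$\big\|(I+M_1)^{-1/2}\Delta(I+M_0)^{1/2}\big\|\le2 .$$
By (G1), $\mathcal E(M_1;\Delta\Phi)\le2\,\mathcal E(M_0;\Phi)\le2\varepsilon$.

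By (2) and Lemma 3, $\operatorname{edim}M_1\le2m'+\Lambda\lambda\le3m'$. Lemma 2 now selects $24m'$ differences. Replace each by its two points, using (6). We obtain a fractional design with at most $48m'$ points and total precision at most $4\Lambda$. Its operator $M_2$ satisfies
$$\mathcal E(M_2;\Delta\Phi)\le4\varepsilon.\tag{14}$$

*Step 2: the average $P\Phi$.* Apply Proposition 1 with $Y=\mathcal X^+$, the projection $R$ of (10), and the present $\lambda$. The design has at most $4m'$ points and total precision $8m'/\lambda\lesssim\Lambda$. Let $M_3$ be its operator and $S=(I+M_3)^{-1/2}$.

By (G2), there are a finite set $Y_0\subset\mathcal X^+$ and a Borel map $y\mapsto\bar y\in Y_0$ with
$$\log\#Y_0\lesssim\varepsilon^2/\lambda,\qquad\|R(\phi_y-\phi_{\bar y})\|\le\sqrt\lambda\quad\text{for }y\in\mathcal X^+.$$
Put $\zeta_y=S(\phi_y-\phi_{\bar y})$, and take a jointly measurable version. By (3), $\zeta_y$ has variance at most $8\lambda$. For $x\in\mathcal X$,
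$$SP\phi_x=\frac1{|A|}\int_{x+A}S\phi_{\bar y}\,dy+G_x,\qquad G_x=\frac1{|A|}\int_{x+A}\zeta_y\,dy .$$
The first term lies in the convex hull of $S\Phi_{Y_0}$. By (4) and $\lambda<\varepsilon^2$, we have $w(S\Phi_{Y_0})\lesssim\varepsilon$.

For the second term and any $s>0$, Jensen's inequality gives
$$e^{s|G_x|}\le\frac1{|A|}\int_{\mathcal X^+}e^{s|\zeta_y|}\,dy .$$
The right side does not depend on $x$, and its expectation is at most $2e^{4\lambda s^2}|\mathcal X^+|/|A|$. Apply Jensen's inequality again and optimize over $s$. With Lemma 3, this yields
$$w(\{G_x:x\in\mathcal X\})\le4\sqrt{\lambda\log\frac{2|\mathcal X^+|}{|A|}}\lesssim\sqrt{\varepsilon^2+\lambda L_\eta}\lesssim\sqrt{L_\eta}\,\varepsilon .$$
Therefore
$$\mathcal E(M_3;P\Phi)\lesssim\sqrt{L_\eta}\,\varepsilon.\tag{15}$$

*Step 3: the union.* The union of the two designs has $\lesssim m$ points and total precision $\lesssim\Lambda$. Since $\phi_x=\Delta\phi_x+P\phi_x$, the bounds (1), (14) and (15) give
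$$\mathcal E(M_2+M_3;\Phi)\le\mathcal E(M_2;\Delta\Phi)+\mathcal E(M_3;P\Phi)\lesssim\sqrt{L_\eta}\,\varepsilon .\qquad\square$$

## 5 Discussion and Extension

### 5.1 Discussion

Theorem 2 shows that the price of replication is bounded exactly when $k\log k\gtrsim\rho m^2$. The number of points that guarantees a constant-factor loss for every kernel is therefore of order
$$\frac{\rho m^2}{\log(2\rho m)}.$$

For stationary kernels on a group with constant noise variance, Theorem 3(a) and monotonicity give
$$e(Cm,B)\lesssim\max\{e(m,\infty),e(\infty,B)\}\le e(m,B).$$
Up to constants, the number of points and the budget can then be planned separately.

The second part of Theorem 1 covers the finite smoothness regime without stationarity or a margin. Suppose that $\mathcal X\subset\mathbb R^d$ and the covariance is Hölder continuous. By Dudley's entropy bound [13, Chapter 11], $\tau$ can be taken to be a power of $\varepsilon$, so $\beta=O(\log(1/\varepsilon))$ as $\varepsilon\to0$. If also $m\ge\varepsilon^{-c}$ for some $c>0$, then $\beta=O(\log k)$. In that case $O(\rho m)$ points and budget $B$ give error $O(\varepsilon)$, with constants depending on the kernel, $\mathcal X$ and $c$.

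### 5.2 Comparison with the Predictive Variance

The design recommendations of [7] are based on the maximum predictive variance. Define $\Gamma_\sigma$ in the same way as $\Gamma$, with $e(\mathcal D)$ replaced by the maximum predictive standard deviation.

**Proposition 2.** *For $m\ge1$, $k\ge64m$ and $\rho\ge1$, we have $\Gamma_\sigma(m,k,\rho)\asymp1+(\rho m/k)^{1/4}$.*

*Proof.* Follow the proof of Theorem 1. The implication (1) holds for this criterion too, and (7) becomes $\|R\phi_x\|\le\varepsilon$ for all $x$. For the first design, use Lemma 1 with $T=\Phi$ and $\lambda=2m\mathsf V_{\max}/B$. This gives $s_1^2=m\mathsf V_{\max}/(B\varepsilon^2)$. For the second design, use $F=E$ and $\delta=\varepsilon$. This gives $s_2^2=B\varepsilon^2/(k\mathsf V_{\min})$. The upper bound follows.

For the lower bound, $\Gamma_\sigma\ge1$ as before. Use the model of Theorem 2 with $\Theta$ equal to the set of coordinate vectors and
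$$a^2=\sqrt{m/(\rho k)},\qquad v=qa^2,\qquad\xi^{-2}=\sqrt{k/(\rho m)} .$$
Each $\hat u_i$ now has error variance $1$, and $a\le1$. Both benchmarks are therefore at most $\sqrt2$. The inequality in (9) gives $\operatorname{tr}J\le4\sqrt{mk/\rho}$. Hence some $u_i$ has posterior variance at least $m/\operatorname{tr}J\ge\frac14\sqrt{\rho m/k}$. □

With constant noise variance and $k$ a fixed multiple of $m$, the price is thus bounded for the predictive variance. For the maximum error it has order $(m/\log m)^{1/4}$ as $m\to\infty$.

### 5.3 Impact of Heteroscedasticity under Stationarity

The factor $\sqrt\rho$ in Theorem 3(a) cannot be replaced by a function of $\rho$ of smaller order.

**Proposition 3.** *Let $m$ be a power of two, $k\ge64m$ and $1\le\rho\le m^2/(k\log k)$. There are a stationary GP on a finite abelian group, a noise variance function with ratio $\rho$, and a budget $B$ such that*
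$$e(k,B)\gtrsim\sqrt\rho\,\max\{e(m,\infty),e(\infty,B)\}.$$

*Proof.* Put $L=\log k$, $B=m^2$ and $\mathcal X=\{\pm1\}^m\times\mathbb Z_B$. Let $u\sim N(0,\rho Lm^{-1}I_m)$, and let the $r_j$ be standard normal variables, independent of each other and of $u$. The process
$$f(s,j)=\langle s,u\rangle/\sqrt m+r_j$$
is stationary. Let $h_1,\dots,h_m$ be the rows of a Hadamard matrix whose first column is $\mathbf 1$. Let $(s_j)_{j\in\mathbb Z_B}$ list each row $m$ times. Put $\mathsf V(s_j,j)=L$, and $\mathsf V=\rho L$ elsewhere.

One run at each $(s_j,j)$ gives a least-squares estimate with $\mathrm E\|\hat u-u\|^2=1+L$. Since $\mathrm E\max_j|r_j|\lesssim\sqrt L$, we get $e(\infty,B)\lesssim\sqrt L$. Exact values at the $m$ points $(h_i,0)$ determine $u+\sqrt m\,r_0(1,0,\dots,0)$. They therefore predict $f(s,j)$ within $|r_j|+|r_0|$, so $e(m,\infty)\lesssim\sqrt L$.

Now take any design with at most $k$ points and budget at most $B$. For each index $j$ that it uses, reveal $f(s_j,j)$ exactly; this can only lower the error. Each revealed value adds trace $1$ to the posterior precision $J$ of $u$. The runs with variance $L$ then add nothing. Any other run at $(s,j)$ amounts to observing $\langle s-s_j,u\rangle/\sqrt m$ with independent noise of variance $\rho L$. Thus
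$$\operatorname{tr}J\le\frac{m^2}{\rho L}+k+\frac{4B}{\rho L}\le\frac{6m^2}{\rho L}.$$
Let $Z\sim N(0,J^{-1})$ be the posterior error of $u$. Comparing $(s,j)$ with $(-s,j)$ shows that the maximum error is at least $\|Z\|_1/\sqrt m$. Since $(J^{-1})_{ii}\ge1/J_{ii}$, convexity gives
$$\frac{\mathrm E\|Z\|_1}{\sqrt m}\gtrsim\frac1{\sqrt m}\sum_iJ_{ii}^{-1/2}\ge\frac m{\sqrt{\operatorname{tr}J}}\gtrsim\sqrt{\rho L}.\qquad\square$$

## 6 Conclusion

We determined, up to absolute constants, the worst-case loss in uniform accuracy caused by limiting SK to $k\ge64m$ design points. For general kernels, keeping that loss bounded can require a nearly quadratic increase over the noiseless number of points. For stationary kernels with bounded heteroscedasticity, a constant-factor increase suffices on a compact abelian group, and on a cube with a margin.

Several questions remain open. We do not know whether the margin in Theorem 3(b) can be removed for every stationary kernel. We have not determined the exact price for stationary kernels when $\rho>m^2/(k\log k)$. Our constructions assume known covariance and noise variances, and we make no claim about the cost of computing them.

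## References

[1] B. E. Ankenman, B. L. Nelson, and J. Staum. 2010. Stochastic kriging for simulation metamodeling. *Operations Research* 58, 371–382.

[2] H. Avron, M. Kapralov, C. Musco, C. Musco, A. Velingker, and A. Zandieh. 2019. A universal sampling method for reconstructing signals with simple Fourier transforms. In *Proceedings of the 51st ACM Symposium on Theory of Computing*.

[3] J. Batson, D. A. Spielman, and N. Srivastava. 2012. Twice-Ramanujan sparsifiers. *SIAM Journal on Computing* 41, 1704–1721.

[4] P. Binev, A. Cohen, W. Dahmen, R. DeVore, G. Petrova, and P. Wojtaszczyk. 2011. Convergence rates for greedy algorithms in reduced basis methods. *SIAM Journal on Mathematical Analysis* 43, 1457–1472.

[5] M. Binois, R. B. Gramacy, and M. Ludkovski. 2018. Practical heteroscedastic Gaussian process modeling for large simulation experiments. *Journal of Computational and Graphical Statistics* 27, 808–821.

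[6] M. Binois, J. Huang, R. B. Gramacy, and M. Ludkovski. 2019. Replication or exploration? Sequential design for stochastic simulation experiments. *Technometrics* 61, 7–23.

[7] X. Chen, Y. Zhang, G. Xie, and J. Zhang. A uniform error bound for stochastic kriging: Properties and implications on simulation experimental design. *ACM Transactions on Modeling and Computer Simulation*.

[8] A. Chkifa, M. Dolbeault, D. Krieg, and M. Ullrich. 2026. Constructive discretization and approximation in reproducing kernel Hilbert spaces. arXiv:2602.18719.

[9] M. B. Cohen, J. Nelson, and D. P. Woodruff. 2016. Optimal approximate matrix product in terms of stable rank. In *Proceedings of the 43rd International Colloquium on Automata, Languages, and Programming*.

[10] E. Croot and O. Sisask. 2010. A probabilistic technique for finding almost-periods of convolutions. *Geometric and Functional Analysis* 20, 1367–1396.

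[11] D. Janz, A. Akhavan, and A. B. Tsybakov. 2026. Maximum effective dimension and information gain. arXiv:2608.24450.

[12] A. Lederer, J. Umlauft, and S. Hirche. 2019. Uniform error bounds for Gaussian process regression with application to safe control. In *Advances in Neural Information Processing Systems* 32.

[13] M. Ledoux and M. Talagrand. 1991. *Probability in Banach Spaces*. Springer, Berlin.

[14] S. Neumayer and T. Ullrich. 2026. A sharp bound for sampling widths in the uniform norm: Kernel D-optimal designs and oversampling. arXiv:2609.15556.

[15] W. Rudin. 1962. Projections on invariant subspaces. *Proceedings of the American Mathematical Society* 13, 429–432.

[16] R. Vershynin. 2018. *High-Dimensional Probability*. Cambridge University Press, Cambridge.

[17] W. Wang and B. Haaland. 2019. Controlling sources of inaccuracy in stochastic kriging. *Technometrics* 61, 309–321.

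[18] W. Wang, R. Tuo, and C. F. J. Wu. 2020. On prediction properties of kriging: Uniform error bounds and robustness. *Journal of the American Statistical Association* 115, 920–930.

## A Proofs in Section 3

### A.1 Proof of Lemma 1

Put $b(t)=(\|Rt\|^2+\lambda)^{1/2}$. To a tuple $(t_i)$ associate the positive definite matrix with entries
$$\frac{\langle t_i,t_j\rangle+\lambda\mathbf 1\{i=j\}}{b(t_i)\,b(t_j)} .$$
By compactness, some $(t_1,\dots,t_{2m})\in T^{2m}$ maximizes its determinant. Fix $t\in T$, append $t_{2m+1}=t$, and let $G$ be the matrix of the extended tuple.

By Cramer's rule and maximality, the last diagonal entry of $G^{-1}$ is the largest. The Schur complement formula and the Woodbury identity evaluate this entry, giving
$$\frac{b(t)^2}{\lambda+\langle t,(I+M)^{-1}t\rangle}=(G^{-1})_{2m+1,2m+1}\ge\frac{\operatorname{tr}G^{-1}}{2m+1}.\tag{16}$$

Write $G=G'+G''$, where $G'$ is the Gram matrix of the vectors $(I-R)t_i/b(t_i)$. Then $G'$ has rank at most $m$, and $G''$ is positive definite with unit diagonal. Choose orthonormal vectors $z_1,\dots,z_{m+1}$ in the kernel of $G'$. Then $\sum_jz_j^\top Gz_j\le\operatorname{tr}G''=2m+1$. Two applications of the Cauchy–Schwarz inequality give
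$$\operatorname{tr}G^{-1}\ge\sum_{j=1}^{m+1}\frac1{z_j^\top Gz_j}\ge\frac{(m+1)^2}{2m+1}.$$
The right side of (16) is therefore at least $1/4$. □

### A.2 Proof of Lemma 2

Put $\Pi=M(I+M)^{-1}$ and $v_t=(I+M)^{-1/2}t$, so that $\int v_t\otimes v_t\,d\kappa=\Pi$. Let $\delta=1/(4D)$ and $\omega=N/(2D)$. For a bounded positive invertible operator $Q$, define $\Psi(Q)=\operatorname{tr}(\Pi Q^{-1})$.

We claim that if $\Psi(Q)\le D$, then for some $t\in T$ the operator $Q-\delta\Pi+\omega\,v_t\otimes v_t$ is positive and invertible and again has $\Psi\le D$.

Let $a_j$ be the eigenvalues of $Q^{-1/2}\Pi Q^{-1/2}$. Their sum is $\Psi(Q)\le D$. Hence $Q_1=Q-\delta\Pi\succeq\frac34Q$. With $y_j=a_j/(1-\delta a_j)$ we have
$$\Psi(Q_1)=\sum_jy_j\le2D,\qquad\Psi(Q_1)-\Psi(Q)=\delta\sum_ja_jy_j\le\delta\sum_jy_j^2 .$$
The Sherman–Morrison formula gives
$$\Psi(Q_1)-\Psi(Q_1+\omega\,v_t\otimes v_t)=\frac{\langle v_t,Q_1^{-1}\Pi Q_1^{-1}v_t\rangle}{\omega^{-1}+\langle v_t,Q_1^{-1}v_t\rangle}.$$
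Under $\kappa$, the numerator integrates to $\sum_jy_j^2$. The denominator integrates to $2D+\sum_jy_j\le1/\delta$. So the ratio is at least $\delta\sum_jy_j^2$ for some $t\in T$, which proves the claim.

Start from $Q=I$, for which $\Psi(I)=\operatorname{edim}M\le D$, and apply the claim $8D$ times. This gives
$$I-2\Pi+\omega\sum_{i=1}^{8D}v_{t_i}\otimes v_{t_i}\succeq0 .$$
Conjugating by $(I+M)^{1/2}$ yields $M\preceq I+4M'$. Hence $I+M\preceq4(I+M')$. □
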